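# On the best rates of convergence of local plug-in estimators for convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The $m$-fold convolution of a density can be estimated by convolving a density estimator with itself. We determine the best mean integrated squared error of this method when the wavelet coefficients of level $j$ are computed from windows of length $L2^{-j}$. The density is bounded, compactly supported and in a Besov ball $B^s_{p,r}$ with $p\ge2$. It is observed directly ($\delta=0$) or with a noise whose characteristic function is the reciprocal of a polynomial of degree $\delta$, and $s\ne\delta/(m-1)$. Among such estimators that are rate optimal for the density, the best plug-in rate is exactly
$$\frac1n+\Big(\frac{\ln L}{nL}\Big)^{2ms/(2s+2\delta+1)}+\Big(\frac{\ln n}{n}\Big)^{ms/(s+\delta)} .$$
We also find the rate without the optimality requirement, up to a logarithmic factor in a narrow range of $L$. Finally, we obtain the exact rate of the hard thresholding plug-in estimator of Chesneau and Navarro, except at one value of $s$, and show by an example that their general theorem needs stronger assumptions.

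**Keywords** Convolutions · Plug-in property · Lower bounds · Block thresholding · Deconvolution.

**Mathematics Subject Classification** 62G07, 62G20, 62C20.

## 1 Problem statement

Fix an integer $m\ge2$. The target is the $m$-fold convolution $g=f^{\star m}$ of an unknown density $f$. The data are
$$Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where all variables on the right are independent, the $X_i$ have density $f$, and the $\epsilon_i$ have a common known transform $H(\xi)=\mathbb Ee^{-i\xi\epsilon_1}$. Our main results assume that
$$1/H\ \text{ is a polynomial }\mathcal P\text{ of degree }\delta\ge0.\tag{2}$$
This covers direct observations, Laplace noise and gamma noise with integer shape. We study the Mean Integrated Squared Error (MISE) of plug-in estimators $\hat g=\hat f^{\star m}$.

For direct observations, root-$n$ estimators of $g$ go back to Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Giné and Mason (2007). Chesneau and Navarro (preprint) take for $\hat f$ a wavelet hard thresholding estimator. They bound the MISE of $\hat g$ over Besov balls by $(\ln n/n)^{2s/(2s+2\delta+1)}$, which is the rate of $\hat f$, and ask for a comparison with block thresholding. Faster upper bounds, including parametric ones, were obtained by Chesneau *et al.* (2013, 2015) with kernel and spectral cut-off estimators tuned for $g$ rather than for $f$.

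Whether one estimator can serve both purposes is the plug-in problem of Bickel and Ritov (2003). Positive results of this kind are given by Nickl (2007) and Giné and Nickl (2009). McGrath and Mukherjee (2022) show that projection estimators may have to be tuned suboptimally to estimate a doubly robust functional. The closest lower bounds to ours are those of Cai (2008), who finds how many coefficients a rule must pool in order to adapt to the smoothness of $f$. There, a logarithmic number suffices.

We determine what pooling can achieve for $g$. Our lower bounds apply to all estimators that use the data locally at each scale, including linear, term-by-term and block rules. They are matched by linear estimators and by a new block rule. For rough densities, the block length must grow as a power of $n$, even when the smoothness is known. To our knowledge, this trade-off has not been identified before.

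Section 2 contains two general inequalities, and Section 3 the main theorems. Sections 4 and 5 treat the density model and the deconvolution model. All proofs are in Section 6.

## 2 Two general results

Fix $s,T>0$ and $p,r\in[1,\infty]$, and put
$$\mu=2s+2\delta+1,\qquad s_*=\frac{2\delta+1}{2m-2},\qquad \eta=\frac{\ln n}{n}.$$
Thus $2ms/\mu>1$ exactly when $s>s_*$. Throughout, $n$ is large, and the constants $c,C>0$ and those implied by $\asymp$ do not depend on $n$, $f$ or the parameter $L$ introduced below.

Let $\phi,\psi$ be Daubechies wavelets of class $\mathcal C^\nu$ with a common support, where $\nu\ge2ms+\delta+4$. Set $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, define $\phi_{j,k}$ likewise, and fix a coarsest level $\tau\ge1$. Let $\Lambda_j$ be the set of $k$ for which the support of $\psi_{j,k}$ meets $[-T,T]$. The coefficients of $f$ are denoted by $\alpha_{\tau,k}$ and $\beta_{j,k}$.

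Let $\mathcal D=\mathcal D(M)$ be the set of densities supported in $[-T,T]$, bounded by $M$, and such that
$$\|\alpha_{\tau,\cdot}\|_{\ell_p}+\big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell_p}\big)_{j\ge\tau}\big\|_{\ell_r}\le M .$$
We take $M$ large enough for $\mathcal D(M/2)$ to contain a density $f_0\in\mathcal C^\infty(\mathbb R)$ that is constant and positive on $[-T/2,T/2]$.

Estimators $\hat f$ take values in $\mathbb L_1\cap\mathbb L_2$ and have finite MISE. Their two risks are
$$R_1(\hat f)=\sup_{f\in\mathcal D}\mathbb E\|\hat f-f\|_2^2,\qquad R_m(\hat f)=\sup_{f\in\mathcal D}\mathbb E\|\hat f^{\star m}-f^{\star m}\|_2^2 .$$

Let $\mathcal Fu(\xi)=\int u(x)e^{-i\xi x}dx$. For $u\in\mathbb L_2$, let $u_j$ be its component at level $j$ and set
$$\mathcal F_ju(\xi)=2^{-j/2}\sum_k\langle u,\psi_{j,k}\rangle e^{-ik2^{-j}\xi}.$$
This function is periodic, with period interval $\Pi_j=[0,2\pi2^j]$. In sums over levels, the scaling coefficients count as a second copy of level $\tau$, with $\phi$ in place of $\psi$.

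**Theorem 1** *Let $f\in\mathcal D$ and $e=\hat f-f$. Then*
$$\mathbb E\|\hat g-g\|_2^2\le C\sum_j\Big(2^{-2(m-1)sj}V_j+\mathbb E\int_{\Pi_j}|\mathcal F_je|^{2m}\Big)\tag{3}$$
*with $V_j=\mathbb E\|e_j\|_2^2$. If $p\ge2$, one may instead take $V_j=\sup_\xi\mathbb E|\mathcal F_je(\xi)|^2$.*

The second form shows that an error does little harm to $\hat g$ when its energy is spread over many frequencies.

For the lower bounds, consider the square integrable statistics that depend only on the observations falling in some nonrandom interval of length $d$. A statistic has *range $d$* if it belongs to their closed linear span in $\mathbb L_2$.

**Theorem 2** *Let $P$ and $Q$ be two laws for the i.i.d. observations, with $h=dQ/dP$. Let $I_1,\dots,I_B$ be a partition of $\mathbb R$ into consecutive intervals of length greater than $d$, such that*
$$Q(I_l)=P(I_l),\qquad\int_{I_l}(h-1)^2dP\le\Delta,\qquad l=1,\dots,B.$$
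*Then every complex statistic $S$ of range $d$ under $P$ satisfies*
$$(\mathbb E_Q|S|)^2\le2Be^{2n\Delta}\,\mathbb E_P|S|^2 .$$

This is a change of measure inequality in the spirit of Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). For an unrestricted statistic, the usual argument gives the factor $e^{nB\Delta}$. Locality takes $B$ out of the exponent.

## 3 Wavelet estimators

In model (1), the empirical coefficients are
$$\hat\beta_{j,k}=\frac1n\sum_{i=1}^nG_{j,k}(Z_i),\qquad G_{j,k}(z)=\frac1{2\pi}\int\frac{\overline{\mathcal F\psi_{j,k}(\xi)}}{H(\xi)}e^{-i\xi z}d\xi,\tag{4}$$
and $\hat\alpha_{\tau,k}$ is defined in the same way from $\phi$.

### 3.1 Hard thresholding

Let $\lambda_j=\kappa2^{\delta j}\sqrt\eta$ and $2^{j_1}\asymp\eta^{-1/(2\delta+1)}$. Following Chesneau and Navarro, we allow in this subsection any real $\delta\ge0$ and any coefficient estimators such that
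$$\mathbb E|\hat\alpha_{\tau,k}-\alpha_{\tau,k}|^\upsilon\le C\eta^{\upsilon/2},\quad\mathbb E|\hat\beta_{j,k}-\beta_{j,k}|^\upsilon\le C\lambda_j^\upsilon,\quad\mathbb P\big(|\hat\beta_{j,k}-\beta_{j,k}|\ge\lambda_j/2\big)\le C\eta^\zeta\tag{5}$$
for $f\in\mathcal D$, $j\le j_1$ and $k\in\Lambda_j$, where $\upsilon\ge2m$ and $\zeta\ge2$. The estimator is
$$\hat f^{\rm hard}=\sum_{k\in\Lambda_\tau}\hat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\lambda_j\}}\psi_{j,k}.$$

**Theorem 3** *Assume (5), and either $s>s_*$, or $p\ge2$ and $s<s_*$.*

*(a) We have $R_m(\hat f^{\rm hard})\le C\big(\eta+\eta^{2ms/\mu}+\eta^{\zeta(1-2m/\upsilon)}\big)$.*

*(b) We have $R_m(\hat f^{\rm hard})\ge c\eta^{2ms/\mu}$. If each fixed coefficient is estimated with mean squared error $O(1/n)$ uniformly on $\mathcal D$, then also $R_m(\hat f^{\rm hard})\ge c\eta$.*

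*(c) Under (1) and (2), for $\kappa$ large enough, there are coefficient estimators satisfying (5) for which $R_m(\hat f^{\rm hard})\ge c\eta^{\zeta(1-2m/\upsilon)}$.*

This covers all indices $(s,p,r)$ considered by Chesneau and Navarro except $s=s_*$. At that value, with $p\ge2$, the proof gives (a) with an extra factor $\ln n$.

Their Theorem 3 assumes (5) with $\upsilon=4m-4$ and $\zeta=2$, for which the exponent in (c) equals $(m-2)/(m-1)$. That theorem is therefore incorrect as stated: for $m=2$, the MISE need not even tend to zero. Their two applications are unaffected when $\kappa$ is large, since the coefficients (4) satisfy stronger bounds.

### 3.2 Local estimators

We call $\hat f$ *$L$-local* if, under every $f\in\mathcal D$, each coefficient $\langle\hat f,\psi_{j,k}\rangle$ with $j\ge\tau$ and $k\in\mathbb Z$ has range $L2^{-j}$. Let $\mathcal E(L)$ be the class of these estimators. It increases with $L$, and $\mathcal E(\infty)$ contains all estimators. We always take $L\ge L_0$, where $L_0\ge4$ is a constant at least twice the length of the support of $\psi$.

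Every linear estimator is $L$-local. Under (2), $G_{j,k}=\mathcal P(i\,d/dz)\psi_{j,k}$ vanishes outside the support of $\psi_{j,k}$. Hence $\mathcal E(L)$ also contains every rule that acts separately on blocks of at most $L/2$ consecutive coefficients (4). With nonrandom thresholds, this includes hard and soft thresholding, and, for $L$ a power of $\ln n$, block rules such as those of Hall *et al.* (1998) and Cai (1999).

For $p\ge2$, the minimax rate for $f$ is $n^{-2s/\mu}$ (Donoho *et al.* 1996; Fan and Koo 2002). For a sufficiently large constant $C_0$, let
$$\mathcal E^*(L)=\{\hat f\in\mathcal E(L):\ R_1(\hat f)\le C_0n^{-2s/\mu}\}.$$
With the convention $\ln L/L=0$ for $L=\infty$, put
$$\rho_n(L)=\frac1n+\Big(\frac{\ln L}{nL}\Big)^{2ms/\mu}+\Big(\frac{\ln n}n\Big)^{ms/(s+\delta)},\qquad\gamma=\frac{m-1}{2m(s+\delta)+1}.$$

**Theorem 4** *Assume (1), (2), $p\ge2$ and $s\ne\delta/(m-1)$. Fix $b>0$. Uniformly in $L\in[L_0,\infty]$,*
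$$\inf_{\hat f\in\mathcal E^*(L)}R_m(\hat f)\asymp\rho_n(L)\tag{6}$$
*and*
$$\inf_{\hat f\in\mathcal E(L)}R_m(\hat f)\asymp\begin{cases}n^{-1}+n^{-2ms/(2s+2\delta+1/m)}&\text{if }L\le n^\gamma,\\ \rho_n(L)&\text{if }L\ge n^{\gamma+b}.\end{cases}\tag{7}$$
*For every $L\ge n^\gamma$, the infimum in (7) is within a power of $\ln n$ of $\rho_n(L)$. The lower bounds hold for all $p\ge1$ and $s>0$.*

By (6), windows of relative length $L$ multiply the effective sample size by $L/\ln L$, until one of the other two terms takes over. By (7) and Theorem 5 below, no nonlinear rule with $L\le n^\gamma$ has a better rate than an undersmoothed linear estimator.

The reason is as follows. An oscillation of frequency $N$ is spread thinly over about $N$ wavelet coefficients, but it is concentrated in frequency and so survives convolution. A rule that cannot detect it within one window must either discard it, or let through the noise at all comparable frequencies.

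We now describe the estimators that attain these rates. Both use (4), keep the $\hat\alpha_{\tau,k}$ for $k\in\Lambda_\tau$, and discard the levels above some $J$. The linear estimator $\hat f^{\rm lin}$ keeps all $\hat\beta_{j,k}$ with $j\le J$ and $k\in\Lambda_j$.

For $\hat f^{\rm block}$, let $\ell_j=\min(\lfloor L/2\rfloor,2^j)$. Split $\Lambda_j$ into at most $C2^j/\ell_j$ blocks $U$ of at most $\ell_j$ consecutive indices. Equip $\mathbb R^U$ with the norm
$$|a|_j=\max\Big(\|a\|_2,\ \frac1{\sqrt{\ln\ell_j}}\sup_t\Big|\sum_{k\in U}a_ke^{-ikt}\Big|\Big).$$
The coefficients of $\hat f^{\rm block}$ on $U$ are
$$\hat\theta_U=\arg\min\{\|\theta\|_2:\ |\theta-\hat\beta_U|_j\le t_j\},\qquad t_j=\kappa2^{\delta j}\sqrt{\ell_j/n}.\tag{8}$$
With the Euclidean constraint alone, (8) is block soft thresholding. With the trigonometric constraint alone, it is the atomic norm soft thresholding of Bhaskar *et al.* (2013), applied here to a block of wavelet coefficients. Set
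$$N_\infty=(n/\ln n)^{1/(\mu-1)},\qquad N_L=\min\big((nL/\ln L)^{1/\mu},N_\infty\big),$$
so that $\rho_n(L)\asymp n^{-1}+N_L^{-2ms}$.

**Theorem 5** *Make the assumptions of Theorem 4.*

*(a) If $2^J\asymp N$ with $N\le n^{1/(2s+2\delta+1/m)}$, then $R_m(\hat f^{\rm lin})\le C(n^{-1}+N^{-2ms})$ and $R_1(\hat f^{\rm lin})\le C(N^{2\delta+1}/n+N^{-2s})$.*

*(b) Let $\kappa$ and then $C_0$ be large enough. If $s\ne s_*$ and $J=\lfloor\log_2N_L\rfloor$, then $\hat f^{\rm block}\in\mathcal E^*(L)$ and $R_m(\hat f^{\rm block})\le C\rho_n(L)$.*

*(c) The conclusions of (b) also hold, including at $s=s_*$, if $L=n^b$ for a fixed $b>0$ and $2^J\asymp nL/(\ln n)^2$. In this case $\kappa$ and $J$ can be chosen independently of $s$, $p$ and $r$.*

## 4 Application I: the density model

### 4.1 Exact rates

Here $Z_i=X_i$ and $\delta=0$.

**Proposition 1** *Let $p\ge2$.*

*(a) If $s\ne1/(2m-2)$, the coefficients are (4) and $\kappa$ is large enough, then*
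$$R_m(\hat f^{\rm hard})\asymp(\ln n/n)^{\min(1,\,2ms/(2s+1))}.$$

*(b) Let $s<1/(2m-2)$. There are estimators in $\mathcal E^*(L_n)$ with $R_m=O(1/n)$ if and only if, for some $c>0$,*
$$L_n\ge c\,n^{(2s+1)/(2ms)-1}\ln n .$$
*If $s<1/(2m(m-1))$, the same equivalence holds for $\mathcal E(L_n)$.*

### 4.2 An example

Take $m=2$ and $s=1/3$. The bound of Chesneau and Navarro is $(\ln n/n)^{2/5}$, while the true rate of their estimator is $(\ln n/n)^{4/5}$. No rule with logarithmic blocks that is rate optimal for $f$ improves the exponent $4/5$. To be rate optimal for $f$ and reach the rate $1/n$ for $g$, blocks of length of order $n^{1/4}\ln n$ are necessary and sufficient.

## 5 Application II: the deconvolution density model

### 5.1 Exact rates

**Proposition 2** *Consider model (1).*

*(a) Suppose only that $|H(\xi)|\ge c(1+|\xi|)^{-\delta}$ for some real $\delta\ge0$. Let $s>s_*$, or $p\ge2$ and $s<s_*$. With the coefficients (4) and $\kappa$ large enough,*
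$$R_m(\hat f^{\rm hard})\asymp(\ln n/n)^{\min(1,\,2ms/(2s+2\delta+1))}.$$

*(b) Suppose (2), $p\ge2$ and $s<\delta/(m-1)$. The best rate of any plug-in estimator is $(\ln n/n)^{ms/(s+\delta)}$. It is attained in $\mathcal E(L_n)$, or in $\mathcal E^*(L_n)$, if and only if $L_n\ge cN_\infty$ for some $c>0$.*

In (b), the finest useful level has about $N_\infty$ coefficients. An optimal rule must therefore pool a fixed proportion of that level.

### 5.2 An example

For Laplace noise ($\delta=2$) with $m=2$, $s=1$ and $p\ge2$, the rates for $g$ are as follows.

| Procedure | Rate |
|---|---|
| Hard thresholding, earlier upper bound (for $p\ge4$) | $(\ln n/n)^{2/7}$ |
| Hard thresholding, exact rate | $(\ln n/n)^{4/7}$ |
| Best in $\mathcal E^*(L)$, for $L\le(n/\ln n)^{1/6}$ | $(\ln L/(nL))^{4/7}$ |
| Best in $\mathcal E(L)$, for $L\le n^{1/13}$ | $n^{-8/13}$ |
| Best plug-in estimator | $(\ln n/n)^{2/3}$ |

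## Conclusion and perspectives

In the two density models, the exponent of Chesneau and Navarro can be multiplied by exactly $m$, until it reaches one. Under the assumptions of Theorem 4, any further polynomial gain requires either giving up rate optimality for $f$ or pooling polynomially many coefficients.

Three questions remain open here: the exact rates for local estimators when $p<2$, the extension of Theorem 4 to noises that do not satisfy (2), and the effect of tuning parameters selected from the whole sample, which our definition of locality excludes.

## 6 Proofs

Put $\langle\xi\rangle=1+|\xi|$ and $w_j(\xi)=\min(2^{-j}\langle\xi\rangle,2^j/\langle\xi\rangle)$. Directly from the definition,
$$w_j\le2^{-j}\langle\xi\rangle\le\frac1{w_j},\quad w_jw_l\le2^{-|j-l|},\quad\sum_jw_j\le4,\quad\sum_{k\in\mathbb Z}w_j^2(\xi+2\pi2^jk)\le C.\tag{9}$$
The last bound gives, for every $F\ge0$ of period $2\pi2^j$,
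$$\int w_j^2F\le C\int_{\Pi_j}F.\tag{10}$$
The regularity and vanishing moments of the wavelets give $|\mathcal F\psi(2^{-j}\xi)|\le Cw_j^\nu(\xi)$ and $|\mathcal F\phi(2^{-\tau}\xi)|\le Cw_\tau^\nu(\xi)$. Moreover,
$$\mathcal Fu_j=\mathcal F\psi(2^{-j}\cdot)\,\mathcal F_ju,\qquad\int_{\Pi_j}|\mathcal F_ju|^2=2\pi\|u_j\|_2^2.$$
If the coefficients of $u_j$ vanish outside $\Lambda_j$, then
$$\|\mathcal F_ju\|_\infty\le2^{-j/2}\sum_k|\langle u,\psi_{j,k}\rangle|\le C\|u_j\|_2,\qquad\int_{\Pi_j}|\mathcal F_ju|^{2m}\le2\pi\|\mathcal F_ju\|_\infty^{2m-2}\|u_j\|_2^2.\tag{11}$$
For $f\in\mathcal D$, Hölder's inequality gives
$$2^{-j/2}\sum_k|\beta_{j,k}|\le C2^{-js},\qquad\text{and}\quad\|f_j\|_2\le C2^{-js}\ \text{ if }p\ge2.\tag{12}$$

Under (2), let $D=\mathcal P(-i\,d/dx)$, a differential operator with real coefficients. The density $q_0$ of $Z_1$ under $f_0$ is smooth and satisfies $Dq_0=f_0$, so it does not vanish identically on $(-T/2,T/2)$. Fix an interval $I\subset(-T/2,T/2)$ of length at most one on which $q_0\ge c$. Fix also a $\mathcal C^\infty$ density $\chi$ supported in $I$.

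**Lemma 1** *Let $u\in\mathbb L_2$.*

*(a) For $t\ge1$, $|\mathcal Fu|^t\le C\sum_jw_j^\nu|\mathcal F_ju|^t$ almost everywhere. If $\|\mathcal F_ju\|_\infty\le C2^{-j\sigma}$ for all $j$, with $0<\sigma\le\nu-1$, then $|\mathcal Fu|\le C'\langle\xi\rangle^{-\sigma}$.*

*(b) We have $\int_{\Pi_j}|\mathcal F_ju|^{2m}\le C\int|w_j^{\nu-2}\mathcal Fu|^{2m}$.*

*(c) Let $N,K\ge1$, $W=\min(1,\langle\xi\rangle/N)^s$ and $u^c=\sum_{2^j<N/K}u_j$. Then, with $C$ independent of $N$ and $K$,*
$$\|\mathbf 1_{[N,\infty)}\mathcal Fu^c\|_{2m}\le CK^{-1}\|W\mathcal Fu\|_{2m}.$$

**Proof of Lemma 1.** (a) Apply Jensen's inequality to $|\mathcal Fu|\le C\sum_jw_j^\nu|\mathcal F_ju|$. For the second claim, use $2^{-j\sigma}\le\langle\xi\rangle^{-\sigma}w_j^{-\sigma}$.

(b) Let $\xi_k=\xi+2\pi2^jk$. Comparing Fourier coefficients on $\Pi_j$ shows that, almost everywhere,
$$\mathcal F_ju(\xi)=\sum_k\mathcal Fu(\xi_k)\overline{\mathcal F\psi(2^{-j}\xi_k)}.$$
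Apply Jensen's inequality with the weights $w_j^2(\xi_k)$ and integrate over $\Pi_j$.

(c) For $2^j\le N$ we have $w_j^{\nu-2}\le(N2^{-j})^sW$ everywhere, and $w_j\le2^j/N$ on $[N,\infty)$. By (10) and (b),
$$\|\mathbf 1_{[N,\infty)}\mathcal Fu_j\|_{2m}\le C(2^j/N)^{\nu-1-s}\|W\mathcal Fu\|_{2m}.$$
Sum over $2^j<N/K$. □

**Lemma 2** *If $|H(\xi)|\ge c\langle\xi\rangle^{-\delta}$, the coefficients (4) are unbiased, with variance at most $C2^{2\delta j}/n$. They satisfy (5) for any given $\upsilon$ and $\zeta$ when $\kappa$ is large enough.*

**Proof of Lemma 2.** Parseval's identity gives unbiasedness and $\|G_{j,k}\|_2\le C2^{\delta j}$. Direct integration gives $\|G_{j,k}\|_\infty\le C2^{(\delta+1/2)j}$. The density of $Z_1$ is at most $M$, which yields the variance bound. Since $2^{j_1}\eta\le C$, Bernstein's inequality gives
$$\mathbb P\big(|\hat\beta_{j,k}-\beta_{j,k}|\ge y2^{\delta j}\sqrt\eta\big)\le2n^{-cy},\qquad y\ge1,\ j\le j_1 .$$
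The same holds for $\hat\alpha_{\tau,k}$, and (5) follows. □

**Proof of Theorem 1.** By Parseval's identity,
$$\|\hat g-g\|_2^2\le C\int|\mathcal Ff|^{2m-2}|\mathcal Fe|^2+C\int|\mathcal Fe|^{2m}.$$
Lemma 1(a) and (10) bound the second integral by $C\sum_j\int_{\Pi_j}|\mathcal F_je|^{2m}$. The first is at most
$$C\sum_j\int w_j^\nu|\mathcal Ff|^{2m-2}|\mathcal F_je|^2 .$$
By (12) and Lemma 1(a), $|\mathcal Ff|\le C\langle\xi\rangle^{-s}\le C2^{-js}w_j^{-s}$. Hence $w_j^\nu|\mathcal Ff|^{2m-2}\le C2^{-2(m-1)sj}w_j^2$, and (10) gives the first form of (3).

If $p\ge2$, apply the pointwise bound to $2m-4$ of the factors and Lemma 1(a) to $|\mathcal Ff|^2$. By (9), (10) and (12),
$$\begin{aligned}\int w_j^\nu|\mathcal Ff|^{2m-2}&\le C2^{-(2m-4)sj}\sum_l\int w_j^{2s+1}w_l^{2s+3}|\mathcal F_lf|^2\\&\le C2^{-(2m-4)sj}\sum_l2^{-(2s+1)|j-l|}2^{-2ls}\le C2^{-2(m-1)sj}.\end{aligned}$$
This gives the second form. □

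**Proof of Theorem 2.** The likelihood ratio of the sample is square integrable under $P$. It therefore suffices to treat a finite sum $S$ of statistics, each depending on the observations in one interval of length $d$. Such an interval lies in at most two consecutive cells $I_l$.

Let $\mathcal G$ be the $\sigma$-field that records the cell of each observation. Given $\mathcal G$, the groups $Y_l=(Z_i:Z_i\in I_l)$ are independent. Write the Hoeffding decomposition of $S$ with respect to these groups, under $P$ and conditionally on $\mathcal G$ (see Efron and Stein 1981):
$$S=\sum_AS_A,\qquad S_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\mathbb E_P\big(S\mid\mathcal G,(Y_l)_{l\in A'}\big).$$
The terms are orthogonal. They vanish unless $A$ is empty, a singleton or a consecutive pair, so there are at most $2B$ of them.

Let $h_A$ be the product of the $h(Z_i)$ over the observations in $\bigcup_{l\in A}I_l$. Since $Q(I_l)=P(I_l)$, we have $\mathbb E_P(h_{\{l\}}\mid\mathcal G)=1$. Conditional independence then gives $\mathbb E_Q|S_A|=\mathbb E_P(|S_A|h_A)$. Also,
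$$\mathbb E_Ph_A^2=\Big(1+\sum_{l\in A}\int_{I_l}(h-1)^2dP\Big)^n\le e^{2n\Delta}.$$
Two applications of the Cauchy–Schwarz inequality yield
$$\mathbb E_Q|S|\le e^{n\Delta}\sum_A(\mathbb E_P|S_A|^2)^{1/2}\le e^{n\Delta}(2B\,\mathbb E_P|S|^2)^{1/2}.\qquad\square$$

**Proof of Theorem 3.** Write $z_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$ and $e=\hat f^{\rm hard}-f$.

(a) The scaling coefficients contribute at most $C\eta$ to (3). Split the rest of $e$ as $e'+e''$, where $e''$ collects the indices with $j\le j_1$ and $|z_{j,k}|\ge\lambda_j/2$. For $j\le j_1$, the thresholding rule gives
$$|e'_{j,k}|\le\min(2\lambda_j,|\beta_{j,k}|),\qquad|e''_{j,k}|\le3|z_{j,k}|\mathbf 1_{\{|z_{j,k}|\ge\lambda_j/2\}}.$$
For $j>j_1$ we have $e'_j=-f_j$ and $\|f_j\|_2^2\le M\le C2^j\lambda_j^2$. So at every level
$$\|\mathcal F_je'\|_\infty\le C2^{-js},\qquad\|e'_j\|_2^2\le C\min\big(2^{(2\delta+1)j}\eta,\|f_j\|_2^2\big).$$
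By (11), the contribution of $e'$ to (3) is at most
$$C\sum_j2^{-2(m-1)sj}\min\big(2^{(2\delta+1)j}\eta,\|f_j\|_2^2\big).$$
This is $O(\eta)$ if $s>s_*$. If $p\ge2$ and $s<s_*$, splitting the sum at $2^j\asymp\eta^{-1/\mu}$ gives $O(\eta^{2ms/\mu})$.

For $t\in\{2,2m\}$, the inequalities of Minkowski and Hölder and (5) give
$$\mathbb E\|e''_j\|_2^t\le C(2^j\lambda_j^2)^{t/2}\eta^{\zeta(1-t/\upsilon)}.$$
Since $\sum_{j\le j_1}2^j\lambda_j^2\le C$, it follows from (11) that $e''$ contributes $O(\eta^{\zeta(1-2m/\upsilon)})$.

(b) Let $K_j$ be the set of $k$ for which $\psi_{j,k}$ is supported in $[-T/2,T/2]$. The corresponding coefficients of $f_0$ vanish. For a small constant $a>0$, let $j$ be the first level with $a2^{-j(s+1/2)}\le\lambda_j/2$. Then $2^j\asymp\eta^{-1/\mu}$ and
$$f=f_0+a2^{-j(s+1/2)}\sum_{k\in K_j}\psi_{j,k}\in\mathcal D.$$
With probability at least $1-C2^{j_1}\eta^2-C\eta\to1$, all $|z_{l,k}|$ are below $\lambda_l/2$ and all errors in the scaling coefficients are below one. On this event the added coefficients are discarded, and each retained wavelet coefficient is at most twice that of $f_0$ in modulus. As $f_0$ is smooth, Lemma 1(a) gives
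$$|\mathcal F\hat f^{\rm hard}|+|\mathcal Ff_0|\le C\langle\xi\rangle^{-s-1}.$$
Orthonormality gives $\sum_l|\mathcal F\psi(2\pi l)|^2=1$, so $\mathcal F\psi(2\pi l_0)\ne0$ for some $l_0\ne0$. On an interval of fixed small length around $2\pi l_02^j$, all the numbers $e^{-ik2^{-j}\xi}$, $k\in K_j$, have real part at least $1/2$. Hence $|\mathcal Ff|\ge c2^{-js}$ there. Parseval's identity gives $\|\hat g-g\|_2^2\ge c2^{-2msj}$ on the event, which is the first claim.

For the second claim, fix $j$ and $k\in K_j$, and take $f=f_0+(\lambda_j/4)\psi_{j,k}\in\mathcal D$. The coefficient $(j,k)$ is discarded with probability tending to one. Every other fixed coefficient has error $o_{\mathbb P}(\sqrt\eta)$: a nonzero one is retained with probability tending to one, and for a zero one the error is at most the noise.

At every level, $\mathbb E\|e_l\|_2\le C2^{(\delta+1/2)l}\sqrt\eta$ and $|\mathcal Fe_l(\xi)|\le C\langle\xi\rangle^\nu2^{-l\nu}\|e_l\|_2$. We may therefore pass to the limit in the sum over levels. For each $\xi$, in probability,
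$$\eta^{-1/2}\mathcal F(\hat g-g)(\xi)\longrightarrow-\tfrac14m\kappa2^{\delta j}(\mathcal Ff_0(\xi))^{m-1}\mathcal F\psi_{j,k}(\xi).$$
The limit is a nonzero entire function, and Fatou's lemma gives the claim.

(c) Start from (4), and let $I'\subset I$ be an interval of length $\eta^\zeta$. On the event $\{Z_1\in I'\}$, replace every $\hat\beta_{j_1,k}$, $k\in\Lambda_{j_1}$, by $\lambda_{j_1}\eta^{-\zeta/\upsilon}$. The event has probability at most $M\eta^\zeta$, and $|\beta_{j_1,k}|\le C2^{-j_1/2}\le C\lambda_{j_1}$. By Lemma 2, (5) still holds.

Under $f_0$, the event has probability at least $c\eta^\zeta$. When it occurs, the new coefficients are retained, so $|\mathcal F_{j_1}\hat f^{\rm hard}|\ge c\eta^{-\zeta/\upsilon}$ on a fixed neighbourhood of zero. Lemma 1(b) gives $\|\hat g\|_2^2\ge c\eta^{-2m\zeta/\upsilon}$. Since $\|g\|_2$ is fixed, the result follows. □

The next lemma is the main step towards the lower bounds.

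**Lemma 3** *Assume (1) and (2). There are constants $c_1,C_1,N_1>0$ with the following property. If $\hat f\in\mathcal E(L)$ and $R_m(\hat f)\le c_1N^{-2ms}$ for an integer $N\ge N_1$, then, with $B=\max(1,N/L)$,*
$$\Gamma:=\max\Big(N^{1/m},\frac N{1+N^{2s}R_1(\hat f)}\Big)\le C_1B\exp\Big(\frac{C_1nN^{1-\mu}}B\Big).\tag{13}$$

**Proof of Lemma 3.** *Step 1: the alternatives.* For an integer $\omega\in[N,2N)$ and a small constant $a>0$, set
$$v^\omega(x)=aN^{-s-\delta-1}\frac d{dx}\big(\chi(x)\sin\omega x\big),\qquad f^\omega=f_0+Dv^\omega .$$
Then
$$\mathcal F(Dv^\omega)(\xi)=\frac a2N^{-s-\delta-1}\xi\,\mathcal P(\xi)\big(\mathcal F\chi(\xi-\omega)-\mathcal F\chi(\xi+\omega)\big).$$
This vanishes at zero and is bounded by $CaN^{-s}\langle|\xi|-\omega\rangle^{-\nu-2}$. So $Dv^\omega$ has integral zero and $\|Dv^\omega\|_\infty\le CaN^{-s}$. Since $w_j(\xi)\le w_j(\omega)\langle|\xi|-\omega\rangle$, its coefficients at level $j$ are at most $Ca2^{-j/2}N^{-s}w_j^\nu(\omega)$. By (9), its Besov norm is at most $Ca$ for all $p$ and $r$. Thus $f^\omega\in\mathcal D$ for $a$ small, and under $f^\omega$ the density of $Z_1$ is $q_0+v^\omega$.

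As $I$ has length at most one, $|\mathcal F\chi|\ge1/2$ on $[0,1]$. For $N$ large, there is therefore a constant $c_2>0$ such that
$$|\mathcal Ff^\omega|\ge3c_2N^{-s}\quad\text{on }[\omega,\omega+1].\tag{14}$$
With $W$ as in Lemma 1(c), we also have $\|W\mathcal Ff\|_{2m}\le CN^{-s}$ for $f=f_0$ and for every $f=f^\omega$. In the rest of the proof, $f$ is one of these densities.

*Step 2: the fine levels must reproduce the peak (14).* Write $\|Y\|_f=(\mathbb E_f\int|Y|^{2m})^{1/(2m)}$ and take $c_1=c_2^{2m}/(2\pi)$. For complex $x,y$ we have $\big||x|-|y|\big|^m\le|x^m-y^m|$. Hence
$$\big\||\mathcal F\hat f|-|\mathcal Ff|\big\|_f\le(2\pi R_m(\hat f))^{1/(2m)}\le c_2N^{-s},$$
and so $\|W\mathcal F\hat f\|_f\le CN^{-s}$. By Lemma 1(c), we can fix a constant $K\ge1$ such that $\hat f^c=\sum_{2^j<N/K}\hat f_j$ satisfies
$$\|\mathbf 1_{[N,\infty)}\mathcal F\hat f^c\|_f\le c_2N^{-s}.$$
Take $N_1>2^\tau K$, so that $\hat f^c$ contains the scaling part, and put $S=\mathcal F(\hat f-\hat f^c)$. The last two displays and (14) give, for every $\omega$,
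$$\mathbb E_{f^\omega}\int_\omega^{\omega+1}|S|\ge c_2N^{-s}.\tag{15}$$

*Step 3: under $f_0$, some frequency is nearly absent.* Since $W=1$ on $[N,\infty)$, Step 2 gives $\|\mathbf 1_{[N,2N]}S\|_{f_0}\le CN^{-s}$. By Hölder's inequality,
$$\mathbb E_{f_0}\int_N^{2N}|S|^2\le CN^{1-1/m-2s}.$$
By Parseval's identity and the smoothness of $f_0$, the same quantity is at most $C(R_1(\hat f)+N^{-2s})$. Averaging over the $N$ values of $\omega$, we find one for which
$$\mathbb E_{f_0}\int_\omega^{\omega+1}|S|^2\le CN^{-2s}/\Gamma.\tag{16}$$

*Step 4: locality.* Fix this $\omega$. All coefficients of $\hat f-\hat f^c$ have range $d=KL/N$. Let $d'$ be the least multiple of $\pi/\omega$ greater than $d$, so that $d'\le CL/N$. Cut $\mathbb R$ at the multiples of $d'$ that lie in $I$; if $L=\infty$, make no cut. There are at most $3B$ cells, and each meets $I$ in a set of length at most $C/B$.

The function $\chi(x)\sin\omega x$ vanishes at every cut, so $v^\omega$ integrates to zero on every cell. Moreover, $|v^\omega|\le CN^{-s-\delta}$ and $q_0\ge c$ on $I$. Theorem 2 thus applies to the densities $q_0$ and $q_0+v^\omega$, with $\Delta=CN^{1-\mu}/B$.

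Apply it, for each $\xi$, to the finite partial sums of the wavelet expansion of $S(\xi)$. Integrate over $[\omega,\omega+1]$ and use the Cauchy–Schwarz inequality. The partial sums converge in mean square because $\hat f$ has finite MISE, so
$$\Big(\mathbb E_{f^\omega}\int_\omega^{\omega+1}|S|\Big)^2\le6Be^{2n\Delta}\,\mathbb E_{f_0}\int_\omega^{\omega+1}|S|^2 .$$
Together with (15) and (16), this gives (13). □

**Proof of Theorem 4.** The upper bounds follow from Theorem 5, which is proved independently below. For (6), use part (b) if $s\ne s_*$, and part (a) with $N=n^{1/\mu}$ if $s=s_*$. This also bounds the infimum in (7) by $C\rho_n(L)$. For the first line of (7), use part (a) with $N=n^{1/(2s+2\delta+1/m)}$. We turn to the lower bounds.

*The term $1/n$.* The densities $f_0$ and $f_0+n^{-1/2}D\chi'$ belong to $\mathcal D$. The corresponding laws of $Z_1$ have $\chi^2$-divergence $O(1/n)$. By Parseval's identity and Fatou's lemma, the squared distance between the two convolution powers is at least $c/n$. Le Cam's two-point method (Tsybakov 2004, Chapter 2) gives $R_m\ge c/n$ for every estimator.

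*The term $N_\infty^{-2ms}$.* Use Lemma 3 with $L=\infty$ and $N=\lceil AN_\infty\rceil$. The right side of (13) is at most $C_1n^{C_1A^{1-\mu}}$, which is less than $N^{1/m}$ for a large constant $A$. Hence $R_m>c_1N^{-2ms}$ for every estimator.

*The term depending on $L$.* For $L>N_\infty$, the middle term of $\rho_n(L)$ is $O(N_\infty^{-2ms})$, so assume $L\le N_\infty$. Put $y=L$ for the class $\mathcal E^*(L)$, and $y=Ln^{-\gamma}$ for the class $\mathcal E(L)$. Suppose that $y\ge3$ and take
$$N=\big\lceil A(nL/\ln y)^{1/\mu}\big\rceil .$$
Since $L^{\mu-1}\ln y\le Cn$, we have $N\ge L$ for $A$ large. Then $B=N/L$, and (13) would imply
$$\Gamma/B\le C_1y^{C_1A^{-\mu}}.\tag{17}$$
On the other hand, $N\le2A(nL)^{1/\mu}$. In $\mathcal E^*(L)$, the second term of $\Gamma$ gives
$$\Gamma/B\ge\frac L{1+C_0(2A)^{2s}L^{2s/\mu}}\ge c_A\,y^{(2\delta+1)/\mu}.$$
In $\mathcal E(L)$, the first term gives
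$$\Gamma/B\ge LN^{-(1-1/m)}\ge c_A\,y^{(2s+2\delta+1/m)/\mu}.$$
Both exponents are at least $1/(m\mu)$. Fix $A$ so that also $C_1A^{-\mu}\le1/(2m\mu)$. Then (17) fails as soon as $y\ge y_0$, for some constant $y_0\ge3$. By Lemma 3,
$$R_m(\hat f)\ge c\Big(\frac{\ln y}{nL}\Big)^{2ms/\mu}\qquad\text{for }y\ge y_0.\tag{18}$$
If $y<y_0$, increase $L$ until $y=y_0$. This enlarges the class and keeps $L\le N_\infty$, because $\gamma<1/(\mu-1)$.

For $\mathcal E^*(L)$, we obtain (6). For $\mathcal E(L)$, we obtain the first line of (7), since $(1+\gamma)/\mu=1/(2s+2\delta+1/m)$. If $n^{\gamma+b}\le L\le N_\infty$, then $\ln y\asymp\ln L$, and (18) gives the second line. For any $L\ge n^\gamma$, it loses at most a power of $\ln n$. □

**Proof of Theorem 5.** We use the second form of (3). The scaling coefficients contribute $O(1/n)$. By (11) and (12), the levels above $J$ contribute $O(2^{-2msJ})$.

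Under (2), the supports of the $G_{j,k}$ at a given level have bounded overlap. Hence
$$\Big\|\sum_ka_kG_{j,k}\Big\|_\infty\le C2^{(\delta+1/2)j}\max_k|a_k|,\qquad\mathbb E\Big|\sum_ka_kG_{j,k}(Z_1)\Big|^2\le C2^{2\delta j}\|a\|_2^2.\tag{19}$$

(a) For $j\le J$, (19) shows that $\mathcal F_je(\xi)$ is a centred average of independent variables bounded by $C2^{\delta j}$. So $\mathbb E|\mathcal F_je(\xi)|^t\le C(2^{\delta j}/\sqrt n)^t$ for $t\in\{2,2m\}$, and
$$R_m(\hat f^{\rm lin})\le C\Big(\frac1n\sum_{j\le J}2^{2(\delta-(m-1)s)j}+\frac{N^{2m\delta+1}}{n^m}+N^{-2ms}\Big).$$
Since $\delta\ne(m-1)s$ and $N^{2s+2\delta+1/m}\le n$, this is $O(n^{-1}+N^{-2ms})$. The bound on $R_1$ follows from Lemma 2 and (12).

(b) and (c). *The noise in one block.* Let $z_U=\hat\beta_U-\beta_U$. For both choices of $J$,
$$n\ell_j2^{-j}\ge c(\ln\ell_j)^2,\qquad j\le J.\tag{20}$$
Indeed, $\ln\ell_j\le C\ln n$ and $n\ell_j2^{-j}\ge c\min(n,nL2^{-J})$. In (b), $nL2^{-J}\ge N_L^{\mu-1}$ and $N_L\ge n^{1/\mu}$. In (c), $nL2^{-J}\asymp(\ln n)^2$.

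We use Talagrand's inequality in the following form (Bousquet 2002). Let $Y=\sup_u|n^{-1}\sum_iu(Z_i)|$, where $u$ ranges over a countable class of centred functions bounded by $F$, with variances at most $\sigma^2$. Then
$$\mathbb P\big(Y>2\mathbb EY+C(\sigma\sqrt{x/n}+Fx/n)\big)\le e^{-x},\qquad x>0.$$
Take $x=y\ln\ell_j$ with $y\ge1$. Apply the inequality first to $\|z_U\|_2=\sup_{\|a\|_2\le1}|\langle a,z_U\rangle|$, whose mean is at most $C2^{\delta j}\sqrt{\ell_j/n}$. Apply it next to the real and imaginary parts of $\sum_{k\in U}z_{j,k}e^{-ikt}$, separately at each of $7\ell_j$ equally spaced points $t$. By Bernstein's inequality for trigonometric polynomials, the supremum over all $t$ is at most twice the maximum over these points. Using (19) and (20), we obtain
$$\mathbb P\big(|z_U|_j>Cy2^{\delta j}\sqrt{\ell_j/n}\big)\le C\ell_j^{1-y},\qquad y\ge1.$$
Write $[Y]=(\mathbb E|Y|^{2m})^{1/m}$. For any given $A\ge1$ and $\kappa$ large enough, integrating this tail gives
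$$\big[|z_U|_j\big]\le Ct_j^2,\qquad\big[|z_U|_j\mathbf 1_{\{|z_U|_j>t_j\}}\big]\le Ct_j^2\ell_j^{-A}.$$

*The error at one level.* The error $e_U=\hat\theta_U-\beta_U$ always satisfies $|e_U|_j\le t_j+|z_U|_j$. If $|z_U|_j\le t_j$, then $\beta_U$ is feasible in (8), so $\|e_U\|_2\le2\|\beta_U\|_2$. Otherwise $\|e_U\|_2\le2|z_U|_j$. Also,
$$\|\mathcal F_je\|_\infty\le2^{-j/2}\sqrt{\ln\ell_j}\sum_U|e_U|_j.$$
Summing over the blocks with Minkowski's inequality, we get
$$\big[\|\mathcal F_je\|_\infty\big]\le Cv_j,\qquad v_j=\frac{2^{(2\delta+1)j}\ln\ell_j}{n\ell_j},\tag{21}$$
$$\big[\|e_j\|_2\big]\le C\min\Big(\frac{2^{(2\delta+1)j}}n,\ 2^{-2js}+\frac{2^{(2\delta+1)j}}{n\ell_j^A}\Big).\tag{22}$$

*The levels with $2^j\le N_L$.* By the definition of $N_L$,
$$v_j\le C\Big(\frac{2^{(2\delta+1)j}\ln L}{nL}+\frac{j2^{2\delta j}}n\Big)\le C2^{-2js}.$$
So (22) gives $[\|e_j\|_2]\le C2^{-2js}$. By (11), (21) and Hölder's inequality,
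$$\mathbb E\int_{\Pi_j}|\mathcal F_je|^{2m}\le Cv_j^{m-1}2^{-2js}\le C2^{-2(m-1)sj}v_j .$$
These levels therefore contribute to (3) at most
$$C\frac{\ln L}{nL}\sum_{2^j\le N_L}2^{(\mu-2ms)j}+\frac Cn\sum_{2^j\le N_L}j\,2^{(\mu-1-2ms)j}.$$
The first term is $O(N_L^{-2ms})$ if $s<s_*$. It is $O(1/n)$ if $s>s_*$, and also if $s=s_*$ and $L=n^b$. The second term is $O(1/n)$ if $s>\delta/(m-1)$, and $O(N_L^{-2ms})$ if $s<\delta/(m-1)$. This proves the bound on $R_m$ in (b).

*The additional levels in (c).* Here $N_L\le2^J\le L^{1+1/b}$, so $\ell_j\ge c2^{jb/(1+b)}$ for $j\le J$. Choose $A=(2\delta+2)(1+1/b)$. Then (22) gives
$$\big[\|e_j\|_2\big]\le C(2^{-2js}+2^{-j}/n).$$
By (11), the levels with $N_L<2^j\le2^J$ contribute $O(N_L^{-2ms}+1/n)$ to (3). Neither $A$ nor the constants in (19) and (20) depend on $(s,p,r)$ in this case, so $\kappa$ does not either.

*The risk for $f$.* In both cases $2^J\ge cn^{1/\mu}$, and the preceding bounds give
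$$R_1(\hat f^{\rm block})\le C\sum_j\min\Big(\frac{2^{(2\delta+1)j}}n,2^{-2js}\Big)+\frac Cn+C2^{-2sJ}\le Cn^{-2s/\mu}.$$
Finally, each $\hat\theta_U$ depends only on the observations in an interval of length $L2^{-j}$. Hence $\hat f^{\rm block}\in\mathcal E^*(L)$. □

**Proof of Proposition 1.** Part (a) follows from Theorem 3 and Lemma 2 with $\upsilon=4m$ and $\zeta=2$.

For (b), let $\gamma_1=(2s+1)/(2ms)-1>0$. As $\delta=0$, we have $\rho_n(L_n)=O(1/n)$ exactly when $L_n/\ln L_n\ge cn^{\gamma_1}$, that is, when $L_n\ge c'n^{\gamma_1}\ln n$. Now apply (6). If $s<1/(2m(m-1))$, then $\gamma<\gamma_1$. Necessity for $\mathcal E(L_n)$ then follows from (7), applied with $\max(L_n,n^{(\gamma+\gamma_1)/2})$ in place of $L$. □

**Proof of Proposition 2.** Part (a) follows from Theorem 3 and Lemma 2 as above.

In (b), $ms/(s+\delta)<1$, so $\rho_n(\infty)\asymp N_\infty^{-2ms}$. We have $\rho_n(L_n)=O(N_\infty^{-2ms})$ exactly when $L_n/\ln L_n\ge cN_\infty/\ln n$, that is, when $L_n\ge c'N_\infty$. Sufficiency follows from (6). For necessity, apply (7) with $\max(L_n,n^{\gamma+b})$ in place of $L$, where $b>0$ is such that $\gamma+b<1/(\mu-1)$. □

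## References

Bhaskar, B.N., Tang, G. and Recht, B. (2013). Atomic norm denoising with applications to line spectral estimation. *IEEE Trans. Signal Process.*, 61, 5987–5999.

Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 31, 1033–1053.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334, 495–500.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 2524–2535.

Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27, 898–924.

Cai, T.T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.*, 99, 421–436.

Chesneau, C., Comte, F., Mabon, G. and Navarro, F. (2015). Estimation of convolution in the model with noise. *J. Nonparametr. Stat.*, 27, 286–315.

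Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617–636.

Chesneau, C. and Navarro, F. (preprint). On the mean integrated squared error of a plug-in estimator for convolutions.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 51, 1510–1533.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24, 508–539.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, 9, 586–596.

Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734–747.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105–1145.

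Giné, E. and Nickl, R. (2009). Uniform limit theorems for wavelet density estimators. *Ann. Probab.*, 37, 1605–1646.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 922–942.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields*, 138, 411–449.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.*, 16, 925–935.

Tsybakov, A. (2004). *Introduction à l'estimation non-paramétrique*. Springer, Berlin.
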